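\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Convex families of alternatives and group sequential tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard group sequential designs are calculated for statistics with independent increments. Tsiatis and Davidian showed that the linear combinations of interim statistics having this property are exactly those generated by a single vector, which can be chosen to target a single alternative. Often, however, the way a treatment effect develops over time is unknown. We replace the vector by a convex set. We show that the combinations generated by convex sets are exactly those for which all standard one-sided boundaries preserve the type I error. Standard symmetric two-sided boundaries remain valid as well, and the earlier theorem is the case of equality. These combinations have the greatest worst-case noncentrality over the set at every analysis, whereas all combinations with independent increments can be arbitrarily inefficient. We then prove that any design calculated under independent increments at the resulting information levels, with or without futility stopping, can be matched by a test with the same error spending and at least the same power at every analysis, uniformly over the set. This holds for any nonsingular covariance matrix, even when no alternative is least favorable at all analyses, and the information levels cannot be increased. Delayed treatment effects and restricted mean survival time serve as examples.
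\end{abstract}

\section{Introduction}\label{s:intro}

A clinical trial that may stop early needs a monitoring plan whose error probabilities are known in advance. The familiar plans \cite{Pocock,OBF,LanDeMets} are calculated for normal statistics with independent increments, whose distribution is determined by an effect size and the information available at each analysis. Efficient statistics for a fixed treatment effect parameter have this distribution in large samples \cite{Scharfstein,Jennison}. Many other useful statistics do not, including Gehan's Wilcoxon statistic \cite{SludWei} and differences in restricted mean survival time (RMST) with a moving horizon \cite{Murray}. The traditional remedy, still used in recent work \cite{Pairwise}, is to recalculate the design from the full covariance matrix.

Another remedy is to change the statistics. Van Lancker et al.\ \cite{Lancker} combined current and past estimators of a common parameter to obtain independent increments with no loss of precision. Tsiatis and Davidian \cite{TD} found all nontrivial linear combinations of scalar interim statistics that have independent increments. Each is determined by one vector $b$, and taking $b$ to be the mean of the statistics under an alternative maximizes the noncentrality against that alternative at every analysis.

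This requires a commitment to one alternative. In the simulations of Tsiatis and Davidian, the modified Wilcoxon tests aimed at a log-odds effect and at a delayed effect each have power about $0.81$ against their own target, but only $0.32$ and $0.62$, respectively, against the other. An investigator who considers both effects plausible would like a design with guaranteed power against both, and against the effects between them.

With one analysis the solution is classical. A convex set of normal means can be tested as well as its point closest to the null hypothesis \cite{Burnashev,GJN}, and related ideas underlie efficiency robust tests \cite{Gastwirth,ZuckerLakatos}. With several analyses the closest point changes as data accrue. There is then no least favorable pair of the kind on which the robust tests of Huber \cite{Huber} and Huber and Strassen \cite{HuberStrassen} rest. Juditsky and Nemirovski \cite{JN} constructed nearly optimal sequential tests of convex hypotheses for independent, identically distributed observations by dividing the error among stages. Fau\ss\ et al.\ \cite{Fauss} studied minimax sequential tests with uncertainty in the conditional law of each new observation, and Greenshtein \cite{Greenshtein} developed the general comparison of sequential experiments. We know of no result that transfers the exact operating characteristics of a standard design to a convex family of mean trajectories.

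In this article, we provide such a result. In Section~\ref{s:model}, we extend the theorem of Tsiatis and Davidian from a vector to a convex set, and from scalar to vector statistics. We then give a necessary and sufficient condition under which every standard design can be matched over two convex hypotheses. Section~\ref{s:implement} treats computation and shows that insisting on independent increments can be arbitrarily costly. Section~\ref{s:examples} gives two examples with time to event outcomes.

\section{Statistical framework and main results}\label{s:model}

Let $X_j$ be the statistic, or vector of statistics, computed at the $j$th of $K$ analyses, and stack these blocks into $X\in\R^N$. We work in the usual limit model for local alternatives,
\[
X\sim N(\mu,\V),\qquad \V \text{ positive definite},
\]
and write $P_\mu$ for the law of $X$. No treatment effect corresponds to $\mu=0$.

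As in \cite{TD}, let $\underline b_j$ be the vector $b\in\R^N$ with all blocks after the $j$th set to zero. Let $\V_j^-$ be the inverse of the covariance matrix of $(X_1,\ldots,X_j)$, padded with zeros to size $N\times N$, and put $\|b\|_j^2=b^T\V_j^-b$. The first $k$ blocks of $\V\V_k^-b$ are those of $b$. Hence, if $a$ vanishes after block $j$ and $j\le k$,
\begin{equation}\label{e:basic}
\cov(a^TX,\;b^T\V_k^-X)=a^Tb,
\qquad
|a^Tb|\le \{\var(a^TX)\}^{1/2}\|b\|_j .
\end{equation}
The likelihood ratio of $P_\mu$ to $P_0$ at analysis $j$ is $\exp(\mu^T\V_j^-X-\|\mu\|_j^2/2)$.

Given information levels $0\le I_1\le\cdots\le I_K$, the \emph{canonical sequence} $W=(W_1,\ldots,W_K)$ is normal with
\[
E(W_j)=\theta I_j,\qquad \cov(W_j,W_k)=I_j\quad (j\le k).
\]
We write $P^*_\theta$ for its law. Standard software calculates probabilities under $P_\theta^*$.

A \emph{sequential combination} is a vector $Y$ with $Y_j=a_j^TX$, where $a_j$ vanishes after block $j$. It is \emph{nontrivial} if the $j$th block of $a_j$ is nonzero for every $j$. It has independent increments if $\cov(Y_j,Y_k)=\var(Y_j)$ for $j\le k$.

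Let $\B\subset\R^N$ be nonempty and convex. The alternatives of interest are $\mu=\theta b$ with $b\in\B$. Let $\beta_j$ be the unique minimizer of $\|\cdot\|_j$ over the closure of $\{\underline b_j:b\in\B\}$. The combination \emph{generated by} $\B$ is defined by
\begin{equation}\label{e:gen}
a_j=\V_j^-\beta_j,\qquad\text{so that}\qquad
I_j:=\var(Y_j)=\inf_{b\in\B}\|b\|_j^2 .
\end{equation}
Differentiating the squared norm along the segment from $\beta_j$ to $\underline b_j$ gives
\begin{equation}\label{e:proj}
a_j^Tb\ge I_j\qquad\text{for all } b\in\B,
\end{equation}
with equality if $\B$ is affine. Thus, for $\theta\ge0$, the mean of $Y_j$ is at least the canonical mean $\theta I_j$ under every alternative $\theta b$. In general $\beta_j$ is not a truncation of $\beta_K$, and the increments of $Y$ are dependent.

\begin{theorem}\label{thm1}
Let $Y$ be a nontrivial sequential combination and let $I_j=\var(Y_j)$. The following are equivalent.
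\begin{enumerate}
\item[(a)] The $I_j$ are nondecreasing and, for all $c_1,\ldots,c_K\in(-\infty,\infty]$,
\begin{equation}\label{e:valid}
P_0(Y_j\ge c_j\text{ for some }j)\le P_0^*(W_j\ge c_j\text{ for some }j).
\end{equation}
\item[(b)] $\cov(Y_j,Y_k)\ge I_j$ for all $j\le k$.
\item[(c)] $Y$ is generated by a convex set.
\end{enumerate}
These conditions also imply (\ref{e:valid}) with $|Y_j|$ and $|W_j|$ in place of $Y_j$ and $W_j$. For this conclusion, and for (c)$\Rightarrow$(b)$\Rightarrow$(a), nontriviality can be replaced by positivity of the $I_j$.

A nontrivial $Y$ has independent increments if and only if it is generated by an affine set. When the $X_j$ are scalars, this set can be taken to be a single point.
\end{theorem}

The last statement, for scalar $X_j$, is Theorem 1 of Tsiatis and Davidian \cite{TD}.

The proof uses two known inequalities. Let $Z$ and $Z'$ be centered normal vectors with unit variances and correlation matrices $R\ge R'$ entrywise. Slepian \cite{Slepian} proved that
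\[
P(Z_j\le c_j\text{ for all }j)\ge P(Z'_j\le c_j\text{ for all }j).
\]
Royen \cite[Theorem 4]{Royen} proved the same inequality for $|Z_j|$ and $|Z_j'|$ when, in addition, both matrices are nonsingular, $R'$ has positive entries, and the inverse of $R'$ has nonpositive off-diagonal entries.

\begin{proof}
Assume (c) and let $j\le k$. By (\ref{e:basic}), $\cov(Y_j,Y_k)=a_j^T\beta_k$. The vector $\beta_k$ is a limit of vectors $\underline b_k$ with $b\in\B$, and $a_j^T\underline b_k=a_j^Tb$. So (\ref{e:proj}) gives (b), with equality when $\B$ is affine.

Assume (b). Then $0\le\var(Y_k-Y_j)\le I_k-I_j$, so the $I_j$ are nondecreasing, and Slepian's inequality gives (a). For the two-sided statement, note that $I_j=I_k$ forces $Y_j=Y_k$ and $W_j=W_k$ almost surely. After merging such analyses, we may suppose the $I_j$ strictly increasing. The correlation matrix $R'$ of $W$ then has positive entries and a tridiagonal inverse with nonpositive off-diagonal entries. If $R$ is the correlation matrix of $Y$, apply Royen's inequality to $(1-\epsilon)R+\epsilon R'$ and $R'$, and let $\epsilon\downarrow0$.

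Assume (a). Take $c_j=c_k=0$ and all other boundary values infinite. A centered normal pair with correlation $\rho$ lies in the negative quadrant with probability $1/4+\arcsin(\rho)/(2\pi)$. Hence the correlation of $Y_j$ and $Y_k$ is at least that of $W_j$ and $W_k$, which is (b).

To see that (b) implies (c), define
\begin{equation}\label{e:poly}
\B=\{b:\ a_j^Tb\ge I_j,\ j=1,\ldots,K\}.
\end{equation}
Fix $k$, and let the first $k$ blocks of $b$ be those of $\V a_k$. Then $a_j^Tb=\cov(Y_j,Y_k)\ge I_j$ for $j\le k$. By nontriviality, the remaining blocks can be chosen in turn so that $a_j^Tb=I_j$ for $j>k$. Thus $b\in\B$, $\V_k^-b=a_k$, and $\|b\|_k^2=I_k$. Every $b'\in\B$ satisfies $I_k\le a_k^Tb'\le I_k^{1/2}\|b'\|_k$ by (\ref{e:basic}). It follows that $\beta_k=\underline b_k$, so $\B$ generates $Y$.

If $Y$ has independent increments, the same argument applies with equalities in (\ref{e:poly}), and these define an affine set. For scalar $X_j$ they form a nonsingular triangular system, which has one solution.
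\end{proof}

Theorem~\ref{thm1} protects the type I error. A design also promises a certain power at each analysis, and it may have a binding futility boundary. The next result shows that all of these promises can be kept.

Put $d_j=K+1-j$, and record the outcome of a trial as $D\in\{-K,\ldots,K\}$. The value $d_j$ means stopping for benefit at analysis $j$. The value $-d_j$ means stopping at analysis $j$ with the opposite conclusion, which may be futility or harm. The value $0$ means completing the trial with neither conclusion. Thus $\{D\ge d_j\}$ is the event that benefit is declared by analysis $j$.

A \emph{rule} is a family of measurable functions $\varphi_d\ge0$ of the data, with sum one, such that $\varphi_{d_j}$ and $\varphi_{-d_j}$ depend only on the first $j$ analyses. Here $\varphi_d$ is the conditional probability of outcome $d$. The rule is carried out by dividing $\varphi_{\pm d_j}$ by the conditional probability of reaching analysis $j$.

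Let $\calC_+\subset[0,\infty)\times\R^N$ and $\calC_-\subset(-\infty,0]\times\R^N$ be nonempty convex sets of pairs $(\theta,\mu)$, each consisting of an effect size and a mean vector. We say that a rule based on $X$, with outcome $D$, \emph{matches} a rule based on $W$, with outcome $D^*$, if for every $d$
\begin{equation}\label{e:match}
\begin{aligned}
P_\mu(D\ge d)&\ge P^*_\theta(D^*\ge d) &&\text{for all }(\theta,\mu)\in\calC_+,\\
P_\mu(D\ge d)&\le P^*_\theta(D^*\ge d) &&\text{for all }(\theta,\mu)\in\calC_-.
\end{aligned}
\end{equation}
By every analysis, a matching rule is at least as likely to have reached the appropriate conclusion, and no more likely to have reached the opposite one.

\begin{theorem}\label{thm2}
Let $0\le I_1\le\cdots\le I_K$. Every rule based on the canonical sequence with these information levels is matched by a rule based on $X$ if and only if
\begin{equation}\label{e:sep}
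\|\mu-\mu'\|_j^2\ge I_j(\theta-\theta')^2
\end{equation}
for all $j$, all $(\theta,\mu)\in\calC_+$, and all $(\theta',\mu')\in\calC_-$.
\end{theorem}

The main step is the following comparison of two optimal stopping problems, proved in Appendix~\ref{app:a}. We identify the signs $\pm$ with $\pm1$.

\begin{lemma}\label{lem1}
Assume (\ref{e:sep}). For $i=1,\ldots,m$, let $s_i$ be a sign, let $(\theta_i,\mu_i)\in\calC_{s_i}$, and let $r_i$ be a real function on $\{-K,\ldots,K\}$ such that $s_ir_i$ is nondecreasing. Then
\begin{equation}\label{e:bayes}
\sup\sum_{i=1}^m E_{\mu_i}\{r_i(D)\}\ \ge\ \sup\sum_{i=1}^m E^*_{\theta_i}\{r_i(D^*)\},
\end{equation}
where the suprema are over rules based on $X$ and on $W$, respectively.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Assume (\ref{e:sep}) and fix a rule based on $W$. The rules based on $X$ form a convex, weak* compact subset of $L^\infty(P_0)^{2K+1}$. Each $P_\mu(D\ge d)$ is a weak* continuous linear function of the rule, since $dP_\mu/dP_0$ is integrable. It therefore suffices to satisfy any finite list of the inequalities (\ref{e:match}). Write these as
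\[
u_i(\varphi):=s_i\{P_{\mu_i}(D\ge e_i)-P^*_{\theta_i}(D^*\ge e_i)\}\ge0,\qquad i=1,\ldots,m.
\]
If no rule satisfies them, the compact convex set of vectors $u(\varphi)$ misses the nonnegative orthant. By separation, there are $\lambda_i\ge0$ with $\sup_\varphi\sum_i\lambda_iu_i(\varphi)<0$. This contradicts Lemma~\ref{lem1} with $r_i(d)=s_i\lambda_i1\{d\ge e_i\}$.

For the converse, we need only consider $I_j>0$ and $\theta>\theta'$. Let $D^*=d_j$ if $W_j\ge\theta'I_j$, and $D^*=0$ otherwise. A matching rule has
\[
P_{\mu'}(D\ge d_j)\le1/2,\qquad P_\mu(D\ge d_j)\ge\Phi\{(\theta-\theta')I_j^{1/2}\}.
\]
The event $\{D\ge d_j\}$ is decided by analysis $j$. By the Neyman--Pearson lemma, its probability under $P_\mu$ is at most $\Phi(\|\mu-\mu'\|_j)$, and (\ref{e:sep}) follows.
\end{proof}

\begin{corollary}\label{cor1}
Let $\B$ be nonempty and convex, with $I_j$ as in (\ref{e:gen}). For any canonical design at these information levels, there is one rule based on $X$ with the following properties.
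\begin{enumerate}
\item[(i)] Under $\mu=0$, its outcome has exactly the null distribution given by the design.
\item[(ii)] Under $\mu=\theta b$, for every $\theta\ge0$ and $b\in\B$, it declares benefit by each analysis with at least the canonical probability. It reaches the opposite conclusion by each analysis with at most the canonical probability. For $\theta\le0$ the inequalities are reversed.
\end{enumerate}
This statement fails for any information sequence that exceeds $I_j$ at some analysis $j$.
\end{corollary}

\begin{proof}
The sets $\calC_\pm=\{(\theta,\theta b):\pm\theta\ge0,\ b\in\B\}$ are convex, and both contain $(0,0)$. If $\theta\ge0\ge\theta'$ and $b,b'\in\B$, then $\theta b-\theta'b'\in(\theta-\theta')\B$. So (\ref{e:sep}) holds exactly when the $j$th information level is at most $\inf_{b\in\B}\|b\|_j^2$ for each $j$. Now apply Theorem~\ref{thm2}.
\end{proof}

\section{Implementation}\label{s:implement}

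\subsection{Choice of convex set}\label{s:choice}

Suppose the investigator lists plausible effects, with mean vectors $b^{(1)},\ldots,b^{(q)}$. Each is oriented toward benefit and scaled to the size the trial should detect. Take $\B$ to be their convex hull, and assume $I_1>0$. At analysis $j$, minimize $\|\sum_rp_rb^{(r)}\|_j^2$ over probability vectors $p$. The minimum of this quadratic program is $I_j$, and
\[
Y_j=\sum_r p_r\,(b^{(r)})^T\V_j^-X .
\]
So $Y_j$ is a weighted average of the statistics of \cite{TD} for the separate targets, with weights recomputed at each analysis. Only the covariance matrix through analysis $j$ is needed. The value $I_j$ is supplied to the software as the information, and $Y_j/I_j^{1/2}$ is compared with the resulting boundary.

In applications, statistics $X_n$ converge in distribution to $X$, and $\V$ and the $b^{(r)}$ are estimated consistently. Since the simplex is compact and $\beta_j$ is unique, $a_j$ and $I_j$ are continuous in these quantities. By Slutsky's theorem, the estimated combinations converge jointly in distribution to $Y$. If the computed boundary values converge in probability to $c_1,\ldots,c_K$, the crossing probabilities converge too. The one-sided and two-sided bounds of Theorem~\ref{thm1} then hold in the limit.

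\subsection{Considerations for power}\label{s:power}

Consider efficacy boundaries $c_j=z_jI_j^{1/2}$. By (\ref{e:proj}), for $\theta\ge0$ the test based on $Y$ satisfies
\[
\inf_{b\in\B}P_{\theta b}(\text{reject by analysis }j)\ge\Phi(\theta I_j^{1/2}-z_j).
\]
For any test whose null probability of rejecting by analysis $j$ is at most $\alpha_j$, the Neyman--Pearson lemma bounds the left side above by $\Phi\{\theta I_j^{1/2}-\Phi^{-1}(1-\alpha_j)\}$. For example, the O'Brien--Fleming boundary with five equally spaced information levels and one-sided level $0.025$ has $z_5\approx2.04$. The information sufficient for worst-case power $0.9$ then exceeds that necessary for any test by a factor of only $\{(2.04+1.28)/(1.96+1.28)\}^2\approx1.05$.

Because standard boundaries are conservative for $Y$, its power can fall below the canonical value. The full canonical power can be recovered by changing only the final analysis. The proof is in Appendix~\ref{app:b}.

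\begin{theorem}\label{thm3}
Let $Y$ be generated by a convex set $\B$ with $I_1>0$. For real $c_1,\ldots,c_K$, put $\Pi(\theta)=P_\theta^*(W_j\ge c_j\text{ for some }j)$. Suppose the trial rejects at the first $j<K$ with $Y_j\ge c_j$. Then there is a final test, possibly randomized, such that the overall rejection probability is at most $\Pi(0)$ under $\mu=0$ and at least $\Pi(\theta)$ under $\mu=\theta b$, for all $\theta\ge0$ and $b\in\B$.
\end{theorem}

No such guarantees at all analyses are available within the class found in \cite{TD}. Write $\nu_j(b)=a_j^Tb/\{\var(Y_j)\}^{1/2}$ for the noncentrality of a sequential combination. By (\ref{e:basic}) and (\ref{e:proj}), the largest possible value of $\inf_{b\in\B}\nu_j(b)$ is $I_j^{1/2}$, with $I_j$ as in (\ref{e:gen}). The combination generated by $\B$ attains it for every $j$.

\begin{proposition}\label{prop1}
Let $K=3$, let the $X_j$ be scalars with identity covariance matrix, and let $M\ge2$. Let $\B$ be the segment joining
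\[
b'=(1/M,\,M,\,2M)^T\quad\text{and}\quad b''=(2,\,-M,\,0)^T,
\]
and put $I_j=\inf_{b\in\B}\|b\|_j^2$. Every nontrivial combination with independent increments satisfies
\[
\max_{j\le2}\nu_j(b')\le \frac{3}{M}\,I_2^{1/2}
\qquad\text{or}\qquad
\max_{j\le3}\nu_j(b'')\le \frac{3}{M}\,I_3^{1/2}.
\]
\end{proposition}

\begin{proof}
On $\B$ we have $b_1\ge1/M$, $b_1+b_2/M\ge1$, and $b_3-b_2=M$. Hence $I_1>0$, $I_2\ge1/2$, and $I_3\ge M^2/2$. By Theorem~\ref{thm1}, $a_j=\underline h_j$ for some $h\in\R^3$. If $h_2\le0$, then $a_j^Tb'\le|h_1|/M$ and so $\nu_j(b')\le1/M$ for $j\le2$. If $h_2>0$, then $a_j^Tb''\le2|h_1|$ and so $\nu_j(b'')\le2$ for $j\le3$.
\end{proof}

To interpret this, fix a one-sided level $\alpha$, spend a fixed positive part of it at each analysis, and let $M\to\infty$. In the first case take $\theta=M^{1/2}$. The test with independent increments then rejects by the second analysis with probability at most $\alpha+o(1)$ under $\theta b'$. In the second case take $\theta=M^{-1/2}$. Its overall power under $\theta b''$ is then at most $\alpha+o(1)$. For the combination generated by $\B$, both probabilities tend to one.

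Nonlinear statistics cannot restore independent increments at the same information levels either. Let $Y$ be generated by $\B$, with $I_1>0$. Suppose $Y_j'$ is a function of the first $j$ analyses that is $N(0,I_j)$ under $P_0$ and stochastically at least $N(I_j,I_j)$ under each $P_b$, $b\in\B$. By continuity, the latter holds at $\beta_j$ as well. For every $c$, the event $\{Y_j'\ge c\}$ is then a most powerful region against $\beta_j$. Uniqueness in the Neyman--Pearson lemma gives $Y_j'=Y_j$ almost surely.

\section{Examples}\label{s:examples}

\subsection{Preliminaries}

We use the two-arm trial with staggered entry considered in \cite{TD} and take as given the normal limits and covariance estimators presented there. There are $n$ potential subjects, analyses at calendar times $t_1<\cdots<t_K$, and randomization probability $\pi$. The control arm has hazard $\lambda_0$ and survival function $S_0$. Let $w(u,t)$ be the null probability that a subject is observed to be at risk at follow-up time $u$ in the data available at time $t$. We assume that $\V$ is nonsingular.

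\subsection{Gehan's Wilcoxon test with an effect of unknown onset}

Let $X_j$ be the normalized Gehan statistic at $t_j$, signed so that positive values favor treatment. Suppose the treatment hazard is $\lambda_0(u)\exp\{-n^{-1/2}\theta g(u)\}$, with $g$ bounded. Le Cam's third lemma, applied to the influence function in \cite{TD}, gives the limiting mean $\theta b(g)$, where
\[
b_j(g)=\pi(1-\pi)\int_0^{t_j}w^2(u,t_j)\,g(u)\,\lambda_0(u)\,du .
\]
Proportional hazards, log-odds, and delayed effects correspond to $g$ proportional to $1$, $S_0$, and $1\{u>T\}$, respectively.

Since $b(g)$ is linear in $g$, any convex class of functions gives a convex set $\B$. One choice is the convex hull of these three effects, for which Section~\ref{s:choice} requires a quadratic program in three variables. Another is the class of all nondecreasing functions with values in $[0,\delta]$ that reach $\delta$ by a specified time. This describes an effect whose onset may be early or late, abrupt or gradual; Zucker and Lakatos \cite{ZuckerLakatos} studied such lags for a single analysis. In either case, Corollary~\ref{cor1} shows that a standard design calculated from $I_1,\ldots,I_K$ is attainable over the whole class.

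Because $X_j$ may be a vector, the logrank statistic can be included alongside Gehan's statistic. Doing so cannot decrease any $I_j$.

\subsection{Restricted mean survival time}

Let $X_j$ be $n^{1/2}$ times the estimated RMST difference at the horizon used in analysis $j$. Rather than specifying how these differences grow with the horizon, one may specify only lower bounds $\delta_j>0$ and take
\[
\B=\{b:\ b_j\ge\delta_j,\ j=1,\ldots,K\}.
\]
By (\ref{e:proj}), $a_j$ has nonnegative entries and $I_j\le a_j^T\delta\le a_j^T\beta_j=I_j$. Hence $Y_j/I_j$ is a convex combination of $X_1/\delta_1,\ldots,X_j/\delta_j$. Any such combination $a^TX$ has $a^T\beta_j\ge1$, and therefore variance at least $1/I_j$ by (\ref{e:basic}). So $Y_j/I_j$ is the convex combination of least variance. When all $\delta_j=1$, this is the estimator of Van Lancker et al.\ \cite{Lancker} with its weights constrained to be nonnegative. Theorem~\ref{thm1} shows that standard boundaries remain valid under this constraint.

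The constraint has a practical benefit. With nonnegative weights, the one-sided test preserves the type I error over the entire null hypothesis $\mu_1\le0,\ldots,\mu_K\le0$. The combination generated by the single point $\delta$ need not. For example, take $K=2$, unit variances, and correlation $\rho>\delta_1/\delta_2$. Its second statistic gives $X_1$ the negative weight $(\delta_1-\rho\delta_2)/(1-\rho^2)$. Under $\mu=(-x,0)^T$, a design with only efficacy boundaries then declares benefit with probability tending to one as $x\to\infty$.

\section{Discussion}\label{s:discuss}

Independent increments make standard boundaries exact, but the boundaries are valid for a larger class of linear combinations. That class is indexed by convex sets, and it contains a maximin combination for every convex family of alternatives. Moreover, the $K$ distances between two convex hypotheses determine exactly the information levels at which all canonical designs can be matched. A trial can therefore be planned with existing software without committing to one form of treatment effect.

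The results differ in how directly they can be used. The statistics of Theorem~\ref{thm1} are explicit and permit an estimated covariance matrix. Theorems~\ref{thm2} and~\ref{thm3} are existence results in the normal limit model, and the rules they provide may be nonlinear and randomized. The rule of Theorem~\ref{thm2} may depend on all of $\V$, while that of Theorem~\ref{thm3} needs the full matrix only at the final analysis. We have not studied efficient computation of these rules or performance in small samples.

\appendix

\section{Proof of Lemma~\ref{lem1}}\label{app:a}

We interpolate between the covariance matrices of the log likelihood ratios in the two problems. Gaussian interpolation goes back to Slepian \cite{Slepian} and, for lognormal variables, to Kahane \cite{Kahane}. The smooth maximum below is a standard device, used for example by Chatterjee \cite{Chatterjee}. Here these tools are applied within a backward induction.

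\medskip\noindent\emph{Step 1: reduction to a recursion.}
Call a sequence $G=(G_0,\ldots,G_K)$ of symmetric $m\times m$ matrices \emph{admissible} if $G_0=0$ and each $\Delta_j=G_j-G_{j-1}$ is positive semidefinite. Let $\xi_j\sim N(0,\Delta_j)$ and
\[
\zeta_{j,i}=\exp\{\xi_{j,i}-\Delta_j(i,i)/2\},
\]
so that $E(\zeta_{j,i})=1$. For $\ell\in(0,\infty)^m$ define
\[
T_jf(\ell)=E\{f(\ell\circ\zeta_j)\},\qquad R_d(\ell)=\sum_i r_i(d)\,\ell_i,
\]
where $\circ$ is the coordinatewise product. Set
\begin{equation}\label{e:rec}
Q_K=R_0,\qquad U_j=\max(R_{-d_j},Q_j,R_{d_j}),\qquad Q_{j-1}=T_jU_j\quad(j=K,\ldots,1),
\end{equation}
and $v(G)=Q_0(\one)$, where $\one$ is the vector of ones.

Let $L_j$ be the vector of likelihood ratios of the $P_{\mu_i}$ to $P_0$ at analysis $j$. If a rule ends at analysis $\tau$, then
\[
\sum_iE_{\mu_i}\{r_i(D)\}=E_0\{R_D(L_\tau)\}.
\]
By (\ref{e:basic}), the variables $\mu_i^T(\V_j^--\V_{j-1}^-)X$, with $\V_0^-=0$, are jointly independent of the earlier analyses. Hence, under $P_0$, $L_j=L_{j-1}\circ\zeta_j$, where $\zeta_j$ is independent of the past and corresponds to the admissible sequence
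\[
G_j^X(i,k)=\mu_i^T\V_j^-\mu_k .
\]
Backward induction identifies the left side of (\ref{e:bayes}) as $v(G^X)$. In the same way, the right side is $v(G^*)$, where $G_j^*(i,k)=I_j\theta_i\theta_k$.

We need two properties of $v$. By induction, all functions in (\ref{e:rec}) are positively homogeneous of degree one. They are also Lipschitz for the $\ell^1$ norm, with constant $\max_{i,d}|r_i(d)|$. Representing $\xi_j$ as $\Delta_j^{1/2}$ times a fixed standard normal vector, induction and dominated convergence show that $v$ is continuous in $G$. Next, for $\gamma\ge0$, adding $\gamma\one\one^T$ to each of $G_1,\ldots,G_K$ multiplies $\zeta_1$ by an independent positive scalar with mean one. By homogeneity, this leaves $v$ unchanged.

\medskip\noindent\emph{Step 2: use of convexity.}
Let $\calO=\{w\in\R^m:s_iw_i\ge0\text{ for all }i\}$. Suppose $w\in\calO$ is nonzero and $\one^Tw=0$. Then $w=c(p-p')$, where $c>0$ and $p,p'$ are probability vectors supported on $\{i:s_i=1\}$ and $\{i:s_i=-1\}$, respectively. The corresponding averages $(\theta,\mu)$ and $(\theta',\mu')$ of the points $(\theta_i,\mu_i)$ lie in $\calC_+$ and $\calC_-$. By (\ref{e:sep}),
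\begin{equation}\label{e:zero}
w^T(G_j^X-G_j^*)w=c^2\{\|\mu-\mu'\|_j^2-I_j(\theta-\theta')^2\}\ge0 .
\end{equation}

Fix $\eta>0$. We claim that, for some $\gamma\ge0$, the matrices
\[
A_j=G_j^X-G_j^*+\eta\,\mathrm{Id}+\gamma\one\one^T,\qquad j=1,\ldots,K,
\]
satisfy
\begin{equation}\label{e:copos}
w^TA_jw\ge0\qquad\text{for all }w\in\calO .
\end{equation}
Otherwise, for some $j$, there are unit vectors in $\calO$ violating (\ref{e:copos}) along a sequence $\gamma\to\infty$. A limit point $w$ has $\one^Tw=0$ and $w^T(G_j^X-G_j^*)w\le-\eta$, contrary to (\ref{e:zero}).

Put $A_0=0$ and $G_j(t)=G_j^*+tA_j$ for $0\le t\le1$. The sequences $G(0)$ and $G(1)$ are admissible, and so are their convex combinations $G(t)$. By Step 1, $v\{G(1)\}$ does not depend on $\gamma$ and tends to $v(G^X)$ as $\eta\downarrow0$. It is therefore enough to prove
\begin{equation}\label{e:goal}
v\{G(1)\}\ge v\{G(0)\}.
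\end{equation}

\medskip\noindent\emph{Step 3: smoothing.}
Fix $\epsilon>0$. In the recursion (\ref{e:rec}) for $G(t)$, replace the maximum by
\[
\sigma(x_1,x_2,x_3)=\epsilon\log(e^{x_1/\epsilon}+e^{x_2/\epsilon}+e^{x_3/\epsilon}).
\]
From now on, $U_j$ and $Q_j$ denote the resulting functions of $(t,\ell)$. Since $0\le\sigma-\max\le\epsilon\log3$,
\begin{equation}\label{e:approx}
|Q_0(t,\one)-v\{G(t)\}|\le K\epsilon\log3 .
\end{equation}

For a symmetric matrix $A$, write
\[
\calL_Af=\tfrac12\sum_{i,k}A(i,k)\,\ell_i\ell_k\,\partial_i\partial_kf,
\qquad \partial_i=\partial/\partial\ell_i .
\]
Call a continuous function $f(t,\ell)$ \emph{regular} if its derivatives in $\ell$ of every positive order are bounded and jointly continuous, and if, for $0<t<1$, $\partial_tf$ is continuous and bounded by a constant times $1+|\ell|^2$. For regular $f$,
\begin{equation}\label{e:interp}
\calL_AT_jf=T_j\calL_Af,\qquad
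\partial_tT_jf=T_j(\partial_tf+\calL_{A_j-A_{j-1}}f).
\end{equation}
The first identity is the chain rule. For the second, write $\xi_j=t^{1/2}\xi'+(1-t)^{1/2}\xi''$, where $\xi'$ and $\xi''$ are independent and have the covariance matrices for $t=1$ and $t=0$. Differentiate under the expectation and use Gaussian integration by parts. The first order terms that arise from differentiating the exponential twice cancel those from the centering $-\Delta_j(i,i)/2$. The remaining terms are those displayed. All exchanges are justified because $\zeta_j$ has moments of every order, uniformly in $t$.

The same moment bounds and (\ref{e:interp}) show that $T_j$ preserves regularity. So does composition with $\sigma$, whose derivatives of every positive order are bounded. As the $R_d$ are linear, all $U_j$ and $Q_j$ are regular.

\medskip\noindent\emph{Step 4: ordering of the gradients.}
We claim that, for $j=1,\ldots,K$ and all $i$,
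\begin{equation}\label{e:order}
s_ir_i(-d_j)\le s_i\,\partial_iQ_j\le s_ir_i(d_j).
\end{equation}
For $j=K$, this holds because $\partial_iQ_K=r_i(0)$. Suppose it holds for some $j\ge2$. The gradient of $U_j$ is a convex combination of the gradients of
\[
F_1=R_{-d_j},\qquad F_2=Q_j,\qquad F_3=R_{d_j},
\]
so $s_i\partial_iU_j$ obeys the same bounds. So does $s_i\partial_iQ_{j-1}$, since
\[
\partial_iQ_{j-1}(t,\ell)=E\{\zeta_{j,i}\,(\partial_iU_j)(t,\ell\circ\zeta_j)\}
\]
and $\zeta_{j,i}$ is positive with mean one. As $d_{j-1}>d_j$ and $s_ir_i$ is nondecreasing, (\ref{e:order}) follows for $j-1$. Consequently, at each analysis $j$,
\begin{equation}\label{e:inO}
w^{ab}:=\ell\circ(\nabla F_b-\nabla F_a)\in\calO\qquad(1\le a<b\le3).
\end{equation}

\medskip\noindent\emph{Step 5: monotonicity in $t$.}
Let $p_a=e^{F_a/\epsilon}/\sum_be^{F_b/\epsilon}$. The functions $F_1$ and $F_3$ are linear in $\ell$ and do not depend on $t$. Hence $\partial_tU_j=p_2\,\partial_tQ_j$ and
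\[
\nabla^2U_j=p_2\nabla^2Q_j+\frac1\epsilon\sum_{a<b}p_ap_b(\nabla F_b-\nabla F_a)(\nabla F_b-\nabla F_a)^T .
\]
Put $\calH_j=\partial_t+\calL_{A_j}$. By (\ref{e:copos}) and (\ref{e:inO}),
\[
\calH_jU_j=p_2\,\calH_jQ_j+\frac1{2\epsilon}\sum_{a<b}p_ap_b\,(w^{ab})^TA_jw^{ab}\ \ge\ p_2\,\calH_jQ_j .
\]
By (\ref{e:interp}),
\[
\calH_{j-1}Q_{j-1}=T_j\calH_jU_j .
\]
Since $\calH_KQ_K=0$, backward induction gives $\calH_jQ_j\ge0$ for every $j$. At $j=0$, where $A_0=0$, this says that $\partial_tQ_0\ge0$ for $0<t<1$. Thus $Q_0(1,\one)\ge Q_0(0,\one)$. Letting $\epsilon\downarrow0$ in (\ref{e:approx}) proves (\ref{e:goal}). \qed

\section{Proof of Theorem~\ref{thm3}}\label{app:b}

Let $A=\{Y_j<c_j\text{ for all }j<K\}$, and define $A^*$ in the same way from $W$. We seek an acceptance function $\psi(X)$, with $0\le\psi\le1_A$, such that
\[
E_0(\psi)\ge1-\Pi(0),\qquad E_{\theta b}(\psi)\le1-\Pi(\theta)\quad(\theta\ge0,\ b\in\B).
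\]
Use weak* compactness and separation as in the proof of Theorem~\ref{thm2}. It then suffices to show that, for any $\kappa\ge0$ and finitely many $\lambda_i\ge0$, $\theta_i\ge0$, and $b_i\in\B$,
\begin{equation}\label{e:dual}
\sup_\psi\Big\{\kappa E_0(\psi)-\sum_i\lambda_iE_{\theta_ib_i}(\psi)\Big\}
\ge\kappa\{1-\Pi(0)\}-\sum_i\lambda_i\{1-\Pi(\theta_i)\}.
\end{equation}
Let $\Lambda=\sum_i\lambda_i\,dP_{\theta_ib_i}/dP_0$ and $\Lambda^*=\sum_i\lambda_i\,dP^*_{\theta_i}/dP_0^*$. The left side of (\ref{e:dual}) equals $E_0\{1_A(\kappa-\Lambda)^+\}$. The right side equals $E_0^*[1_{A^*}1\{W_K<c_K\}(\kappa-\Lambda^*)]$. So it is enough to prove
\begin{equation}\label{e:kahane}
E_0\{1_A(\kappa-\Lambda)^+\}\ge E_0^*\{1_{A^*}(\kappa-\Lambda^*)^+\}.
\end{equation}

Take $X\sim P_0$ and $W\sim P_0^*$ independent. For $0\le t\le1$, put
\begin{align*}
y_j&=t^{1/2}Y_j+(1-t)^{1/2}W_j\qquad(j<K),\\
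g_i&=\theta_i\{t^{1/2}b_i^T\V^{-1}X+(1-t)^{1/2}W_K\},
\end{align*}
and let $\ell_i=\exp\{g_i-\var(g_i)/2\}$, $\Lambda_t=\sum_i\lambda_i\ell_i$, and $w_i=\theta_i\lambda_i\ell_i\ge0$. For $\epsilon>0$, define
\[
\chi(y)=\prod_{j<K}\Phi\{(c_j-y_j)/\epsilon\},\qquad F(x)=\epsilon\log\{1+e^{(\kappa-x)/\epsilon}\}.
\]
Then $\chi\ge0$, $\partial_j\chi\le0$, and $\partial_j\partial_k\chi\ge0$ for $j\ne k$. Also $F\ge0$, $F'\le0$, and $F''\ge0$. These functions are bounded for $x\ge0$, so Gaussian integration by parts gives, for $0<t<1$,
\begin{align*}
\frac{d}{dt}E\{\chi(y)F(\Lambda_t)\}
={}&\sum_{j<k<K}\{\cov(Y_j,Y_k)-I_j\}\,E\{\partial_j\partial_k\chi(y)\,F(\Lambda_t)\}\\
&+\sum_{j<K}\sum_i(a_j^Tb_i-I_j)\,E\{w_i\,\partial_j\chi(y)\,F'(\Lambda_t)\}\\
&+\frac12E\Big[\chi(y)F''(\Lambda_t)\Big\{\Big\|\sum_iw_ib_i\Big\|_K^2-I_K\Big(\sum_iw_i\Big)^2\Big\}\Big].
\end{align*}
The first line is nonnegative by Theorem~\ref{thm1}(b), and the second by (\ref{e:proj}). The third is nonnegative because, by convexity, $\sum_iw_ib_i\in(\sum_iw_i)\B$. The expectation at $t=1$ is therefore at least that at $t=0$. Letting $\epsilon\downarrow0$, bounded convergence gives (\ref{e:kahane}). \qed

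\begin{thebibliography}{99}

\bibitem{Pocock}
Pocock SJ. Group sequential methods in the design and analysis of clinical trials. \emph{Biometrika.} 1977;64:191--199.

\bibitem{OBF}
O'Brien PC, Fleming TR. A multiple testing procedure for clinical trials. \emph{Biometrics.} 1979;35:549--556.

\bibitem{LanDeMets}
Lan KKG, DeMets DL. Discrete sequential boundaries for clinical trials. \emph{Biometrika.} 1983;70:659--663.

\bibitem{Scharfstein}
Scharfstein DO, Tsiatis AA, Robins JM. Semiparametric efficiency and its implication on the design and analysis of group sequential studies. \emph{J Am Stat Assoc.} 1997;92:1342--1350.

\bibitem{Jennison}
Jennison C, Turnbull BW. Group-sequential analysis incorporating covariate information. \emph{J Am Stat Assoc.} 1997;92:1330--1341.

\bibitem{SludWei}
Slud E, Wei LJ. Two-sample repeated significance tests based on the modified Wilcoxon statistic. \emph{J Am Stat Assoc.} 1982;77:862--868.

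\bibitem{Murray}
Murray S, Tsiatis AA. Sequential methods for comparing years of life saved in the two-sample censored data problem. \emph{Biometrics.} 1999;55:1085--1092.

\bibitem{Pairwise}
Group sequential analysis of pairwise treatment effects under continuing follow-up. Preprint, arXiv:2612.17891; 2026.

\bibitem{Lancker}
Van Lancker K, Betz J, Rosenblum M. Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. \emph{Biometrics.} 2025;81:ujaf020.

\bibitem{TD}
Tsiatis AA, Davidian M. Independent increments and group sequential tests. arXiv:2506.15599; 2025.

\bibitem{Burnashev}
Burnashev MV. On the minimax detection of imperfectly known signal in a white Gaussian noise. \emph{Theory Probab Appl.} 1979;24:107--119.

\bibitem{GJN}
Goldenshluger A, Juditsky A, Nemirovski A. Hypothesis testing by convex optimization. \emph{Electron J Stat.} 2015;9:1645--1712.

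\bibitem{Gastwirth}
Gastwirth JL. On robust procedures. \emph{J Am Stat Assoc.} 1966;61:929--948.

\bibitem{ZuckerLakatos}
Zucker DM, Lakatos E. Weighted log rank type statistics for comparing survival curves when there is a time lag in the effectiveness of treatment. \emph{Biometrika.} 1990;77:853--864.

\bibitem{Huber}
Huber PJ. A robust version of the probability ratio test. \emph{Ann Math Stat.} 1965;36:1753--1758.

\bibitem{HuberStrassen}
Huber PJ, Strassen V. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann Stat.} 1973;1:251--263.

\bibitem{JN}
Juditsky A, Nemirovski A. On sequential hypotheses testing via convex optimization. \emph{Autom Remote Control.} 2015;76:809--825. arXiv:1412.1605.

\bibitem{Fauss}
Fau\ss\ M, Zoubir AM, Poor HV. Minimax optimal sequential hypothesis tests for Markov processes. \emph{Ann Stat.} 2020;48:2599--2621.

\bibitem{Greenshtein}
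Greenshtein E. Comparison of sequential experiments. \emph{Ann Stat.} 1996;24:436--448.

\bibitem{Slepian}
Slepian D. The one-sided barrier problem for Gaussian noise. \emph{Bell Syst Tech J.} 1962;41:463--501.

\bibitem{Royen}
Royen T. Some probability inequalities for multivariate gamma and normal distributions. \emph{Far East J Theor Stat.} 2015;51:17--36. arXiv:1507.00528.

\bibitem{Kahane}
Kahane JP. Sur le chaos multiplicatif. \emph{Ann Sci Math Qu\'ebec.} 1985;9:105--150.

\bibitem{Chatterjee}
Chatterjee S. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424; 2005.

\end{thebibliography}

\end{document}
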